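# Hash Trees and the Hardness of Generating Synthetic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ullman and Vadhan proved that, if one-way functions exist, no efficient differentially private algorithm can produce synthetic data that preserves all two-way marginals to within a small constant. We give a simpler proof, which uses no digital signatures and quotes no theorem from cryptography. The rows of our hard database are PCP encodings of the paths in a single hash tree. The tree needs only a weak hash function, which we build from an arbitrary one-way function and three random matrices and analyze by counting.

## 1. Introduction

The holder of a sensitive database may wish to publish a *synthetic database*: a table of invented records with about the same statistics as the real one. Among the simplest statistics are the *2-way marginals*, which record how often two given columns take two given values. The standard privacy requirement is *differential privacy* [6], which says that no single record has much effect on the distribution of what is published.

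**Previous Results on Synthetic Data.** For $n$ rows and $d$ binary columns, private synthetic data can be generated in time exponential in $d$ [1, 4]. Dwork et al. [7] showed that polynomial time does not suffice for certain cryptographic queries. Their database consists of signed messages, so an accurate algorithm must either leak a row or forge a signature. Ullman and Vadhan [19] reached 2-way marginals by encoding each signed message as a probabilistically checkable proof (PCP). The shorter exposition in Vadhan's survey [20] takes the same route, and recent work [9] builds on it.

These proofs need signatures for which even a new signature on an old message is hard to produce. Obtaining them from a one-way function takes a long chain of results:

1. Rompel's construction of universal one-way hash functions [17], completed by Katz and Koo [13] and simplified by Haitner et al. [12];
2. the construction of one-time, and then many-time, signatures [16];
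3. the strengthening to the required form of unforgeability [10].

**Our Results.** We prove the main theorem of [19] without this chain.

**Theorem 1.1.** *Suppose one-way functions exist. Then there is a constant $\gamma>0$ such that the following holds for every polynomial $n=p(d)$. Let $\mathcal A$ be a polynomial-time $(\varepsilon,\delta)$-differentially private algorithm, with $\varepsilon=O(\log d)$. Suppose that for every $D\in(\{0,1\}^d)^n$, with probability at least $1-\beta$, the output $\mathcal A(D)$ is a synthetic database whose 2-way marginals are all within $\gamma$ of those of $D$. Then*
$$1-\beta\le n\delta+\mathrm{negl}(d).$$
*In particular, no such algorithm has negligible $\delta$ and success probability $1-\beta\ge 1/\mathrm{poly}(d)$.*

This contains Theorem 1.1 of [19], for all the privacy parameters allowed by Claim 2.5 there. As in [19], the proof gives an efficient attack that recovers an entire row.

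**Techniques.** We keep the "leak or forge" argument of [7] and the PCP encoding of [19]. We quote two results, both also quoted in [19]: PCPs of proximity and efficiently decodable codes. The proof is simpler in three ways.

- *One hash tree replaces the signature scheme.* A signer must answer requests after its key is published, whereas a database is created all at once. We can therefore choose $n$ random strings first and then authenticate them by a Merkle tree [15]. There are no signing keys and no chosen-message attacks.
- *The hash function has a short direct proof.* Privacy and accuracy hold for every database, so the hash function need not be efficiently samplable. It may depend on two integers that we cannot compute, and the inverter simply guesses them. We follow the plan of Haitner et al. [12, Sects. 4.2 and 5.1]: create an entropy gap, amplify it by repetition, and hash the input and the output. Here the gap follows from a count that holds for every matrix, with no three-wise independence. The two hashing steps become one union bound, and no candidate constructions have to be combined.
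- *A quadratic penalty replaces the reductions between constraint satisfaction problems.* This standard device takes us from PCP tests directly to 2-way marginals, without the classification theorems [5, 14].

Sections 3 and 4 prove the theorem given the hash function. Section 5 constructs that function from the definition of one-wayness.

## 2. Preliminaries

Logarithms are base 2, matrices are over $\mathbb F_2$, and $\|$ denotes concatenation. *Efficient* means probabilistic polynomial time. A function of $k$ is *negligible*, written $\mathrm{negl}(k)$, if it is $k^{-\omega(1)}$. The parameters $d$ and $k$ are always taken sufficiently large.

### 2.1. *Sanitizers*

A *database* $D$ is a nonempty list of rows in $\{0,1\}^d$. For a function $c$ on rows, $c(D)$ denotes its average over $D$. A *2-way marginal* is the indicator that two specified distinct columns have two specified values. A database $\widehat D$, with any number of rows, is *$\gamma$-accurate for $D$* if $|c(\widehat D)-c(D)|\le\gamma$ for every 2-way marginal $c$.

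**Definition 2.1.** *(Differential Privacy [6])* A *sanitizer* is a randomized algorithm $\mathcal A$ mapping databases to databases. It is *$(\varepsilon,\delta)$-differentially private* if
$$\Pr[\mathcal A(D)\in Z]\le e^\varepsilon\Pr[\mathcal A(D')\in Z]+\delta$$
for every set $Z$ of outputs and all $n$-row databases $D,D'$ that differ in at most one row.

### 2.2. *One-Way Functions*

**Definition 2.2.** *(One-Way Function)* A polynomial-time computable function $f$ is *one-way* if every efficient algorithm, given $1^k$ and $f(u)$ for uniform $u\in\{0,1\}^k$, finds a preimage of $f(u)$ with probability $\mathrm{negl}(k)$.

By padding, we assume that $f$ maps $\{0,1\}^k$ to $\{0,1\}^{\ell}$, where $\ell=\ell(k)$ is a polynomial.

## 3. Relationship with Circuit Satisfiability

In this section we encode the satisfying assignments of a circuit as rows, in such a way that any accurate synthetic database yields a satisfying assignment. We begin with the two quoted results.

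**Theorem 3.1.** (Codes [18]) *There are a constant $\rho>0$ and deterministic polynomial-time algorithms $\mathrm{Code}$ and $\mathrm{Decode}$ with the following properties. The length of $\mathrm{Code}(w)$ depends only on $|w|$. Given $|w|$, the decoder returns $\mathrm{Decode}(y)=w$ for every $y$ within relative Hamming distance $\rho$ of $\mathrm{Code}(w)$.*

**Theorem 3.2.** (PCPs of proximity [3, Theorem 3.3]; stated with its efficient prover in [11, Theorem 3.10]) *For every constant $\rho>0$ there is a constant $q$ with the following property. From a circuit $C'$ one can compute in polynomial time a polynomially bounded proof length and a list of tests. Each test reads at most $q$ bits of $y\|\pi$, where $y$ is an input to $C'$ and $\pi$ is a proof of that length. Moreover:*

1. *If $C'(y)=1$, a proof $\pi$ such that $y\|\pi$ passes every test can be computed from $(C',y)$ in deterministic polynomial time.*
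2. *If $y\|\pi$ passes at least $3/4$ of the tests, then $y$ is within relative distance $\rho$ of a string accepted by $C'$.*

We combine these as in [19], and then add columns that let 2-way marginals check the tests.

**Lemma 3.3.** *There are a constant $\gamma>0$ and deterministic polynomial-time algorithms $\mathit{Enc}$ and $\mathit{Dec}$ such that, for every circuit $C$:*

1. *The strings $\mathit{Enc}(C,w)$ with $C(w)=1$ all have the same length.*
2. *If every row of $D$ is such a string and $\widehat D$ is $\gamma$-accurate for $D$, then $\mathit{Dec}(C,\widehat D)$ satisfies $C$.*

*Proof.* Let $C'$ accept $y$ when $w=\mathrm{Decode}(y)$ satisfies both $C(w)=1$ and $\mathrm{Code}(w)=y$. Apply Theorem 3.2 to $C'$, with $\rho$ from Theorem 3.1. Let $I_j$ be the set of positions read by test $j$, and let $V_j\subseteq\{0,1\}^{I_j}$ be the set of views that it accepts.

The row $\mathit{Enc}(C,w)$ begins with $s=y\|\pi$, where $y=\mathrm{Code}(w)$ and $\pi$ is the proof computed for $y$. For each $j$ and each $\sigma\in V_j$ it has one further bit $e_{j,\sigma}$, which indicates whether $s|_{I_j}=\sigma$. The algorithm $\mathit{Dec}$ applies $\mathrm{Decode}$ to the $y$-part of every row. It returns the first result that satisfies $C$, or $\bot$ if there is none.

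On an arbitrary row $(s,e)$, define the penalty
$$\psi_j(s,e)=\Bigl(1-\sum_{\sigma\in V_j}e_{j,\sigma}\Bigr)^2+\sum_{i\in I_j}\Bigl(s_i-\sum_{\sigma\in V_j}\sigma_i\,e_{j,\sigma}\Bigr)^2 .$$
This is a nonnegative integer, and it is zero on every row of $D$. Whenever it is zero, exactly one $e_{j,\sigma}$ equals 1 and $s|_{I_j}$ is that $\sigma$, so $s$ passes test $j$.

The polynomial $\psi_j$ has degree at most two, and the absolute values of its coefficients sum to at most $K=(q+1)(2^q+1)^2$. On Boolean rows, each nonconstant monomial is a 2-way marginal or a sum of two of them. Taking $\gamma=1/(8K)$, we obtain
$$\psi_j(\widehat D)\le\psi_j(D)+2K\gamma=1/4 .$$
So each test fails on at most a quarter of the rows of $\widehat D$, and hence some row passes at least $3/4$ of the tests. Its $y$-part is within distance $\rho$ of $\mathrm{Code}(w)$ for some $w$ satisfying $C$, and therefore decodes to $w$. ∎

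Some hardness of approximation is inherent in Theorem 1.1. Given an approximation scheme for weighted Max-2AND, one could add noise to the marginals and then fit rows to them by multiplicative weights (compare [8]). We know of no way to exclude such a scheme, from an arbitrary one-way function, without PCPs. This observation is not used below.

## 4. Hard-to-Sanitize Distributions from Hash Trees

We now construct a small circuit together with $n$ satisfying assignments. None of the assignments can be guessed from the others, and it is infeasible to find an additional one.

### 4.1. *Second-Preimage-Resistant Functions*

A *second preimage* of $x$ under $H$ is a string $x'\ne x$ with $H(x')=H(x)$. The following lemma is proved in Section 5.

**Lemma 4.1.** *Suppose one-way functions exist, and let $N=k^7$. There are distributions $\mathcal H_k$, not necessarily efficiently samplable, on circuits $H:\{0,1\}^N\to\{0,1\}^{N-1}$ of size $\mathrm{poly}(k)$ with the following property. Every efficient algorithm, given $H\leftarrow\mathcal H_k$ and an independent uniform $x\in\{0,1\}^N$, finds a second preimage of $x$ with probability $\mathrm{negl}(k)$.*

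To halve the length of a string we iterate $H$, as in [16], using random masks, as in [2]. Put $M=N-1$. Masks $r_1,\dots,r_M\in\{0,1\}^N$ define a function $h:\{0,1\}^{2M}\to\{0,1\}^M$ that is computed in $M$ steps. Step $j$ replaces the first $N$ bits $u$ of the current string by $H(u\oplus r_j)$.

**Fact 4.2.** *If $z\ne z'$ and $h(z)=h(z')$, then at some step the two computations apply $H$ to different arguments and obtain the same value.*

Indeed, this happens at the first step after which the two current strings agree.

### 4.2. *The Hard Distribution*

Let $n\le2^k$ and $L=\lceil\log n\rceil$. The nodes of the complete binary tree of depth $L$ are the bit strings $v$ of length at most $L$. We identify the leaves with the integers $0,\dots,2^L-1$.

> **Database Distribution $\mathcal D$:**
>
> 1. Draw $H\leftarrow\mathcal H_k$. For each depth $l=0,\dots,L$, draw independent uniform masks $r_{l,1},\dots,r_{l,M}$, defining $h_l:\{0,1\}^{2M}\to\{0,1\}^M$.
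> 2. From the leaves upward, give each node $v$ a string $z_v\in\{0,1\}^{2M}$ and the label $\lambda_v=h_{|v|}(z_v)$. At a leaf, $z_v$ is a fresh uniform string. At any other node, $z_v=\lambda_{v0}\|\lambda_{v1}$.
> 3. For $0\le i<n$, let $w_i$ consist of $i$ and the $L+1$ strings $z_v$ on the path from the root to leaf $i$.
> 4. Let $C$ be the circuit that accepts $(i,z'_0,\dots,z'_L)$ when all of the following hold:
>    - $i<n$;
>    - $h_0(z'_0)$ is the label of the root;
>    - for $l=1,\dots,L$, the value $h_l(z'_l)$ is the half of $z'_{l-1}$ selected by the $l$th bit of $i$.
> 5. Output $C$ and the database $D$ with rows $\mathit{Enc}(C,w_0),\dots,\mathit{Enc}(C,w_{n-1})$.

Every $w_i$ satisfies $C$. The circuit $C$ is built from $n$, $H$, the masks and the root label alone. Since $L\le k$, the rows have length at most $k^{c}$ for a constant $c$ that does not depend on $n$.

Given $d$ and $n=p(d)$, we take $k=\lfloor d^{1/c}\rfloor$, so that $n\le 2^k$ for large $d$. We pad the rows to length $d$ with zeros, which $\mathit{Dec}$ ignores. Let $D_{-i}$ be $D$ with row $i$ replaced by $0^d$.

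### 4.3. *Main Hardness Result*

Theorem 1.1 follows from two lemmas. The first says that an accurate output reveals some $w_i$, and hence a whole row of $D$. The second says that $w_i$ stays hidden when its row is withheld. Probabilities are over $\mathcal D$ and the coins of $\mathcal A$.

**Lemma 4.3.** *For every efficient sanitizer $\mathcal A$,*
$$\Pr\bigl[\mathcal A(D)\text{ is $\gamma$-accurate for $D$ and }\mathit{Dec}(C,\mathcal A(D))\notin\{w_0,\dots,w_{n-1}\}\bigr]\le\mathrm{negl}(d).$$

*Proof.* Let $\eta(d)$ be the probability of this event, and suppose that it occurs. By Lemma 3.3, the decoded string $(i,z'_0,\dots,z'_L)$ satisfies $C$. It differs from $w_i$, so there is a first node $v$ on the path from the root to leaf $i$ with $z'_{|v|}\ne z_v$. Either $v$ is the root or the string supplied for its parent is correct. In both cases $C$ has checked that
$$h_{|v|}(z'_{|v|})=\lambda_v=h_{|v|}(z_v).$$
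By Fact 4.2, at some step $j$ the computation of the left side contains a second preimage of the argument of $H$ in step $j$ of the right side.

We turn this into an attack on Lemma 4.1.

> **Second-Preimage Finder $\mathcal B(H,x)$:**
>
> 1. Choose $d$ uniformly among the integers with $\lfloor d^{1/c}\rfloor=k$, and set $n=p(d)$. Choose a uniform node $v$ and a uniform step $j\in[M]$.
> 2. Generate $C$ and $D$ from the given $H$, with one change. Process $v$ first among the nodes of its depth, and on reaching its step $j$ set $r_{|v|,j}=u\oplus x$, where $u$ is the first $N$ bits of the current string.
> 3. Compute $(i,z'_0,\dots,z'_L)=\mathit{Dec}(C,\mathcal A(D))$, giving up if the result is $\bot$. Output the argument of $H$ in step $j$ of $h_{|v|}(z'_{|v|})$.

The change makes $x$ the argument of $H$ in step $j$ at $v$. The string $u$ depends only on $H$, the leaves, the masks of greater depth, and the earlier masks of the same depth. Since $x$ is uniform, $r_{|v|,j}$ is uniform and independent of $H$, the leaves and all the other masks.

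Given $d$, the experiment therefore has exactly its original distribution, independently of $(v,j)$. There are fewer than $4n$ nodes and fewer than $(k+1)^c$ choices of $d$. So for each such $d$, the efficient algorithm $\mathcal B$ succeeds with probability at least
$$\frac{\eta(d)}{4nM(k+1)^c}.$$
The denominator is polynomial in $k$, and $k=d^{\Omega(1)}$. By Lemma 4.1, $\eta(d)$ is negligible. ∎

**Lemma 4.4.** *For every sanitizer $\mathcal A$ and every $i<n$,*
$$\Pr[\mathit{Dec}(C,\mathcal A(D_{-i}))=w_i]\le2^{-M}.$$

*Proof.* Fix all the randomness, including that of $\mathcal A$, except for the string $z_i$ at leaf $i$. The pair $(C,D_{-i})$ depends on $z_i$ only through its $M$-bit label. As $z_i$ ranges over its $2^{2M}$ values, the decoded string therefore takes at most $2^M$ values. Since $w_i$ ends in $z_i$, each of these values equals $w_i$ for at most one choice of $z_i$. ∎

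*Proof of Theorem 1.1.* Take $\gamma$ from Lemma 3.3. Accuracy and Lemma 4.3 give
$$1-\beta\le\sum_{i<n}\Pr[\mathit{Dec}(C,\mathcal A(D))=w_i]+\mathrm{negl}(d).$$
For each fixed outcome of the construction, apply Definition 2.1 to $D$, $D_{-i}$ and the set $\{\widehat D:\mathit{Dec}(C,\widehat D)=w_i\}$. Averaging over the outcomes and using Lemma 4.4, each summand is at most $e^\varepsilon2^{-M}+\delta$. Finally, $ne^\varepsilon2^{-M}$ is negligible, because $ne^\varepsilon\le\mathrm{poly}(d)$ and $M=d^{\Omega(1)}$. ∎

The attack can be made free of side information by the device of [19]: append the description of $C$ to every row, and recover it by rounding the column averages of $\widehat D$. Also, the queries enter this section only through Lemma 3.3. So the proof applies to any class of constraints that is hard to approximate within a constant under Levin reductions, in the sense of [19], since the conclusion of that lemma then holds by averaging over the rows. We do not treat the further results of [19] on relaxed synthetic data or on almost-exponential hardness under stronger assumptions.

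## 5. Second-Preimage Resistance from One-Way Functions

In this section we prove Lemma 4.1. We first hash the output of a one-way function $f$ so that a noticeable share of the collisions are hard to find. We then take many copies and hash away all the other collisions.

### 5.1. *Creating Hard Collisions*

Let $\mu$ be the distribution of $f(u)$ for uniform $u\in\{0,1\}^k$. Each nonzero value $\mu(y)$ lies in one of the $k+1$ intervals $(2^{-b-1},2^{-b}]$ with $0\le b\le k$. Fix $b$ such that the set $Y$ of strings $y$ with $\mu(y)$ in this interval has $\mu(Y)\ge1/(2k)$. Let $m$ be the integer with $1/(8k)<2^{m-b}\le1/(4k)$. Then
$$\frac1{16k}\le2^m\mu(y)\le\frac1{4k}\qquad\text{for all }y\in Y.\tag{1}$$
A random guess inverts $f$ with probability at least $\max_y\mu(y)^2$, so $\max_y\mu(y)$ is negligible. Hence $1\le m\le k$.

For an $m\times\ell$ matrix $G$, define
$$F(u)=G\,f(u),\qquad T(u)=\{v\in\{0,1\}^k:F(v)=F(u)\}.$$
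Call $v\in T(u)$ *hard for $u$* if $f(v)\in Y$ and $f(v)\ne f(u)$. Let $S(u)$ be the set of the remaining elements of $T(u)$. Note that $u\in S(u)$.

**Claim 5.1.** *For every $G$ and uniform $u$, we have $\mathbb E\bigl[\log|T(u)|-\log|S(u)|\bigr]\ge1/(4k)$.*

*Proof.* Choose $u$ uniformly, and then $v$ uniformly in $T(u)$. The distinct sets $T(u)$ partition $\{0,1\}^k$, so $v$ is uniform and $\Pr[f(v)\in Y]\ge1/(2k)$. By (1),
$$\Pr[f(v)=f(u)\in Y]=\sum_{u:\,f(u)\in Y}\frac{\mu(f(u))}{|T(u)|}\le\frac{1}{4k\,2^m}\sum_u\frac1{|T(u)|}\le\frac1{4k},$$
because the last sum is the number of values taken by $F$, which is at most $2^m$. So $v$ is hard for $u$ with probability at least $1/(4k)$. This probability equals $\mathbb E[1-|S(u)|/|T(u)|]$, and $1-\theta\le\log(1/\theta)$ for $0<\theta\le1$. ∎

### 5.2. *Removing the Other Collisions*

Let $t=k^6$, so that $N=kt$. Write $x\in\{0,1\}^N$ as a list $(u_1,\dots,u_t)$ of $k$-bit blocks, and put
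$$F(x)=F(u_1)\|\cdots\|F(u_t),\qquad T(x)=\prod_iT(u_i),\qquad S(x)=\prod_iS(u_i).$$
Thus $T(x)=\{x':F(x')=F(x)\}$.

Fix $G$ and let $x$ be uniform. Each of $\log|T(x)|$ and $\log|S(x)|$ is a sum of $t$ independent terms in $[0,k]$. Let $\tau\le N$ be the mean of the first. By Claim 5.1, the mean of the second lies in $[0,\tau-k^5/4]$. Set
$$a=a(G)=\lfloor\tau-k^5/8\rfloor\in\{0,\dots,N-1\}.$$
The first mean exceeds $a+k$, and the second falls below $a-k$, each by at least $k^5/16$. Hoeffding's inequality bounds the probability of such a one-sided deviation by
$$\exp\bigl(-2(k^5/16)^2/(tk^2)\bigr)=\exp(-k^2/128)\le2^{-k}.$$
Therefore
$$\Pr\bigl[|T(x)|<2^{a+k}\bigr]\le2^{-k},\qquad\Pr\bigl[|S(x)|>2^{a-k}\bigr]\le2^{-k}.\tag{2}$$

> **Hash Distribution $\mathcal H_k$:** Choose a uniform $m\times\ell$ matrix $G$, and let $a=a(G)$. Choose independent uniform matrices $P$ of size $(N-1-a)\times mt$ and $Q$ of size $a\times N$. Output the circuit
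> $$H(x)=P\,F(x)\;\|\;Q\,x .$$

This circuit has size $\mathrm{poly}(k)$ and $N-1$ output bits.

**Claim 5.2.** *For every $G$, except with probability at most $6\cdot2^{-k}$ over $x$, $P$ and $Q$, all second preimages of $x$ under $H$ lie in $T(x)\setminus S(x)$.*

*Proof.* A uniform matrix with $r$ rows takes the same value on two fixed distinct vectors with probability $2^{-r}$. Every $x'\ne x$ outside $T(x)\setminus S(x)$ is of one of three kinds.

1. *$x'\in S(x)$.* By (2), except with probability $2^{-k}$ there are at most $2^{a-k}$ such strings. Each has $Qx'=Qx$ with probability $2^{-a}$.
2. *$F(x')\ne F(x)$ and $|T(x')|\ge2^{a+k}$.* On these strings $F$ takes at most $2^{N-a-k}$ values. Each value collides with $F(x)$ under $P$ with probability $2^{-(N-1-a)}$.
3. *$F(x')\ne F(x)$ and $|T(x')|<2^{a+k}$.* By (2), there are at most $2^{N-k}$ such strings. Since $P$ and $Q$ are independent, each has $H(x')=H(x)$ with probability $2^{-(N-1)}$.

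By the union bound, each kind contains a second preimage with probability at most $2\cdot2^{-k}$. ∎

### 5.3. *Inverting the One-Way Function*

*Proof of Lemma 4.1.* Suppose an efficient algorithm $\mathcal B$ finds a second preimage with probability $\eta$. Consider the following *real experiment*. Draw $H\leftarrow\mathcal H_k$, a uniform $x=(u_1,\dots,u_t)$ and a uniform $i\in[t]$, and let $v$ be the $i$th block of $\mathcal B(H,x)$.

For $y\in Y$, let $W_y$ be the event that
$$f(v)=y,\qquad y\ne f(u_i),\qquad Gy=G\,f(u_i).$$
These events partition the event that $v$ is hard for $u_i$. Every string in $T(x)\setminus S(x)$ has a block that is hard for the corresponding block of $x$. So Claim 5.2 gives
$$\sum_{y\in Y}\Pr[W_y]\ge\frac{\eta-6\cdot2^{-k}}t.\tag{3}$$

> **Inverter $\mathcal I(1^k,y)$:**
>
> 1. Guess $m\in[k]$ and $a\in\{0,\dots,N-1\}$ uniformly. Choose $x$ and $i$ uniformly.
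> 2. Choose the $m$ rows of $G$ independently and uniformly among the vectors orthogonal to $y\oplus f(u_i)$.
> 3. Choose $P$ and $Q$ uniformly, form $H$, and output the $i$th block of $\mathcal B(H,x)$.

The inverter is efficient. Fix $y\in Y$ and an outcome of the real experiment that lies in $W_y$. The outcome consists of $x,i,G,P,Q$ and the coins of $\mathcal B$. We compare its probability with the probability that $\mathcal I(1^k,y)$ makes the same choices.

The inverter guesses $m$ and $a(G)$ correctly with probability $1/(kN)$. Since $y\oplus f(u_i)\ne0$, step 2 samples from exactly a $2^{-m}$ fraction of all matrices, and $G$ is among them. All other choices are made as in the real experiment. So the inverter produces this outcome with $2^m/(kN)$ times its real probability, and when it does, it outputs a preimage of $y$.

By (1) and (3), the probability that $\mathcal I$ inverts $f$ is at least
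$$\sum_{y\in Y}\mu(y)\,\frac{2^m}{kN}\,\Pr[W_y]\ \ge\ \frac{\eta-6\cdot2^{-k}}{16k^2Nt}.$$
Since $f$ is one-way, $\eta$ is negligible. ∎
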